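# A Short, Elementary Proof of the Error Rate of `GL-LowPopArt`

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Lee et al. (2026), the rank and operator-norm guarantee for their estimator `GL-LowPopArt`. The original proof bounds bias and variance separately and then cites Minsker's matrix Catoni inequality, which rests on Lieb's concavity theorem. We use neither result. One completed square handles bias and variance together, and one second derivative of the trace exponential gives concentration. The estimator, its tuning and its threshold are unchanged. The proof gives explicit constants and works under weaker conditions on the initial estimate.

## 1 INTRODUCTION

Clicks, ratings and pairwise preferences are often modeled as nonlinear, noisy measurements of a low-rank matrix. How well the matrix can be recovered depends on the measurement design and on the curvature of the model at the true parameter. The main theorem of Lee et al. (2026, Theorem 3.1) captures both in a single error rate. We show that it follows from calculus, linear algebra and Markov's inequality.

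**Problem Setting.** The unknown matrix $\Theta_\star$ has rank at most $r$ and lies in a known space $\Omega\subseteq\mathbb R^{d_1\times d_2}$. The learner draws $X$ from a design $\pi$ on an arm-set $\mathcal X\subseteq\mathbb R^{d_1\times d_2}$. The response $y$ follows a generalized linear model (GLM), with density

$$p(y\mid X)\propto\exp\Big(\frac{yz-m(z)}{g}\Big),\qquad z=\langle X,\Theta_\star\rangle,$$

relative to a fixed base measure. The log-partition function $m:\mathbb R\to\mathbb R$ and the dispersion $g>0$ are known. Put $\mu=\dot m$. For each $z$, the cumulant generating function of $y$ is $s\mapsto(m(z+gs)-m(z))/g$. Hence its mean, variance and third central moment are $\mu(z)$, $g\dot\mu(z)$ and $g^2\ddot\mu(z)$.

**Related Works.** The closest proofs are those of Lee et al. (2026, Appendix C) and, for the linear model, Jang et al. (2024). Both invoke Minsker (2018), who extended the estimator of Catoni (2012) to matrices. Following Tropp (2012), Minsker uses the concavity theorem of Lieb (1973). We know of no other proof of the theorem.

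Ahlswede and Winter (2002) introduced the trace-exponential method, using the inequality of Golden (1965) and Thompson (1965). Oliveira (2010) refined it by subtracting from each summand a matrix that commutes with it. The matrix we must subtract need not commute with the summands, and we handle it with Klein's inequality.

These two trace inequalities are classical, and similar pairings occur in proofs of entropy inequalities (Carlen, 2022). Our proof of them uses a standard bound on the Duhamel two-point function (see Dyson et al., 1978). The view of Golden–Thompson as a tangent bound for a concave function goes back to Lieb (1973). We need that concavity only along a line through the identity, where it is elementary.

**Main Contributions.**

- We prove the theorem of Lee et al. (2026) without citing any matrix concentration or trace inequality (Theorem 3.1, Appendix A).
- The same proof works under weaker conditions on the initial estimate. They involve neither the smallest curvature over the arms nor the smallest eigenvalue of the Hessian.

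The Stage I rate and the lower bound of Lee et al. (2026) are separate results, which we do not use or revisit.

## 2 TECHNICAL PRELIMINARIES

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the operator, Frobenius and nuclear norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\preceq$ for the semidefinite order. The map $\operatorname{vec}$ stacks columns. Scalar functions act on symmetric matrices through their eigenvalues. The dilation

$$\mathcal H(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$$

satisfies $\lambda_{\max}(\mathcal H(A))=\|A\|$ and $\mathcal H(A)^2=\operatorname{diag}(AA^\top,A^\top A)$. The upper right $d_1\times d_2$ block of a matrix $M$ is denoted $M_{\rm ht}$.

**Assumptions.** We keep those of Lee et al. (2026).

1. $\Omega$ is a linear subspace, closed under best rank-$r$ approximation.
2. $\mathcal X$ spans $\mathbb R^{d_1\times d_2}$.
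3. $m$ is convex and three times differentiable, $|\ddot\mu|\le R_s\dot\mu$, and $L:=\sup_{X\in\mathcal X,\Theta\in\Omega}\dot\mu(\langle X,\Theta\rangle)<\infty$.

As in that paper, $\kappa_\star:=\inf_{X\in\mathcal X}\dot\mu(\langle X,\Theta_\star\rangle)>0$. We exclude the trivial case $\Omega=\{0\}$. Then $\langle X,\Theta\rangle$ takes every real value, so $\dot\mu\le L$ on $\mathbb R$. Also $\dot\mu>0$ on $\mathbb R$, because the laws of $y$ share their null sets and one of them has positive variance.

## 3 `GL-LowPopArt`: AN ELEMENTARY ANALYSIS

The estimator uses the Hessian and Catoni's influence function,

$$H(\pi;\Theta)=\mathbb E_{X\sim\pi}\big[\dot\mu(\langle X,\Theta\rangle)\operatorname{vec}(X)\operatorname{vec}(X)^\top\big],\qquad \psi(x)=\operatorname{sign}(x)\log\big(1+|x|+x^2/2\big).$$

It is defined for designs whose Hessian is invertible.

### 3.1 Overview of `GL-LowPopArt`

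**Definition 3.1 (GL-Design; Lee et al., 2026).** Let $C\succeq0$ be indexed by the entries of a $d_1\times d_2$ matrix. Let $C_{\rm col}$ be the sum of its $d_2$ principal submatrices that correspond to columns, and $C_{\rm row}$ the sum of the $d_1$ that correspond to rows. Put

$$\Gamma(C)=\max\{\|C_{\rm col}\|,\|C_{\rm row}\|\},\qquad \mathrm{GL}(\pi;\Theta)=\Gamma\big(H(\pi;\Theta)^{-1}\big).$$

The map $\Gamma$ is monotone and positively homogeneous. If $C=\mathbb E[\operatorname{vec}(B)\operatorname{vec}(B)^\top]$ for a random matrix $B$, then $C_{\rm col}=\mathbb E[BB^\top]$ and $C_{\rm row}=\mathbb E[B^\top B]$. Therefore

$$\Gamma\big(\mathbb E[\operatorname{vec}(B)\operatorname{vec}(B)^\top]\big)=\big\|\mathbb E[\mathcal H(B)^2]\big\|.\tag{1}$$

> **Algorithm 1: `GL-LowPopArt` (Lee et al., 2026).**
>
> *Stage I.* From a first batch of data, obtain an estimate $\Theta_0$ and a design $\pi$. For a Stage II sample size $N$, set
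> $$H=H(\pi;\Theta_0),\quad G=\mathrm{GL}(\pi;\Theta_0),\quad \ell=\log\frac{4(d_1+d_2)}{\delta},\quad \nu=\sqrt{\frac{2\ell}{5gGN}}.$$
>
> *Stage II.* Draw $N$ fresh samples $(X_t,y_t)$ with $X_t\sim\pi$, and compute
> $$\widetilde\Theta_t=\big(y_t-\mu(\langle X_t,\Theta_0\rangle)\big)\operatorname{vec}^{-1}\big(H^{-1}\operatorname{vec}(X_t)\big),\qquad Z_t=\psi\big(\nu\mathcal H(\widetilde\Theta_t)\big),$$
> $$\overline\Theta=\Theta_0+\frac1{N\nu}\sum_{t=1}^N(Z_t)_{\rm ht},\qquad \Theta_1=\operatorname{Proj}_\Omega(\overline\Theta).$$
>
> *Output.* Obtain $\widehat\Theta$ from $\Theta_1$ by setting to zero every singular value at most $\sigma:=\sqrt{40}\,gG\nu=4\sqrt{gG\ell/N}$.

Lee et al. (2026) do not specify the norm defining $\operatorname{Proj}_\Omega$, and their proof treats this step as not increasing the operator-norm error. We need only the weaker property

$$\|\operatorname{Proj}_\Omega(M)-\Theta_\star\|\le2\|M-\Theta_\star\|\quad\text{for all }M.\tag{2}$$

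By the triangle inequality, a nearest point in operator norm satisfies (2) for every $\Omega$. The Frobenius projection satisfies it for each of their examples (all, symmetric, or skew-symmetric matrices), where it equals $M$ or $(M\pm M^\top)/2$. Throughout, $\operatorname{Proj}_\Omega$ is any projection satisfying (2). Appendix B gives further cases and shows that some such convention is necessary.

**Theorem 3.1 (Error Rate of `GL-LowPopArt`).** *Let $\delta\in(0,1)$, and let $\|X\|\le1$ for all $X\in\mathcal X$. Write*

$$\eta=\|\Theta_\star-\Theta_0\|_{\rm nuc},\qquad \mathcal E=\sqrt{\frac{g\,\mathrm{GL}(\pi;\Theta_\star)}{N}\log\frac{d_1+d_2}{\delta}}.$$

*Suppose that, with probability at least $1-\delta/2$, Stage I satisfies*

$$\eta^2\le\frac{\kappa_\star g}{2500L^2}\qquad\text{and}\qquad R_s\eta^2\le\frac{\lambda_{\min}(H)\,\mathcal E}{25L}.\tag{3}$$

*Then, with probability at least $1-\delta$,*

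$$\operatorname{rank}(\widehat\Theta)\le r\qquad\text{and}\qquad\|\widehat\Theta-\Theta_\star\|\le15\,\mathcal E.$$

*The same holds if (3) is replaced by the following weaker conditions:*

- **(a)** *$\dot\mu(z)\le1.1\,\dot\mu(z')$ whenever $X\in\mathcal X$ and $z,z'$ lie between $\langle X,\Theta_0\rangle$ and $\langle X,\Theta_\star\rangle$;*
- **(b)** *$L\eta^2\le g/25$;*
- **(c)** *$LR_s^2\eta^4\le g\ell/(400N)$.*

The first assertion is Theorem 3.1 of Lee et al. (2026) with its constants made explicit. The design $\pi$ may depend on the Stage I data. The powers of $L$ in (3) are those hidden by their $\lesssim$ notation; see their Lemma C.2 and Eqn. (C.1).

### 3.2 Comparison with Prior Works

| Step | Lee et al. (2026) | This paper |
|---|---|---|
| Concentration | Minsker's inequality, hence Lieb's theorem | One second derivative and Markov's inequality |
| Bias | Separate error term, bounded in Frobenius norm | Absorbed by completing a square |
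| Variance | Kronecker-product computation | Identity (1) |
| Comparison of Hessians | Lemma 5 of Jun et al. (2021) | Immediate from (a) |

Our route also avoids two difficulties in the original argument. Its Eqn. (C.1) drops a factor $\|X\|_F$, which can exceed one when $\|X\|\le1$. Its Hessian comparison requires $R_s\eta$ to be small, which the theorem does not assume. We derive (a) from (3) alone. Alternatively, (a) follows at once from $R_s\eta\le\log1.1$, since $\log\dot\mu$ is $R_s$-Lipschitz.

### 3.3 Proof Sketch of Theorem 3.1

Completing a square shows that

$$\mathbb E e^{Z_t}\preceq I+K,\qquad\text{where }K:=\nu\mathcal H(\Theta_\star-\Theta_0)+\frac{\ell}{4N}I.$$

For symmetric $A$ and $W$, the function $s\mapsto\operatorname{tr}e^{A+\log(I+sW)}$ is concave and $s\mapsto\operatorname{tr}e^{A+sW}$ is convex. Both facts come from the same second derivative. The two functions share their tangent at $s=0$. This tangent is affine in $W$, so it commutes with expectation, and we get

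$$\mathbb E\operatorname{tr}e^{A+Z_t}\le\operatorname{tr}\big(e^A(I+K)\big)\le\operatorname{tr}e^{A+K}.$$

Thus $\operatorname{tr}\exp\sum_{t\le n}(Z_t-K)$ is a supermartingale, and Markov's inequality bounds $\|\overline\Theta-\Theta_\star\|$ directly. Appendix A gives the complete proof.

## 4 CONCLUSION

The guarantee for `GL-LowPopArt` reduces to a semidefinite bound for one sample and two tangent-line inequalities. The argument also shows that the accuracy required of Stage I need not depend on the conditioning of the Stage II design.

## A PROOF OF THEOREM 3.1 – ERROR BOUND OF STAGE II

We use three lemmas, proved in the subsections below. The matrix $K$ is as in Section 3.3.

**Lemma A.1 (Golden–Thompson; Klein).** *For symmetric $A$, $Z$ and $W$,*

$$\operatorname{tr}e^{A+Z}\le\operatorname{tr}(e^Ae^Z)\qquad\text{and}\qquad\operatorname{tr}\big(e^A(I+W)\big)\le\operatorname{tr}e^{A+W}.$$

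**Lemma A.2.** *Conditionally on a Stage I outcome satisfying (a)–(c), $\mathbb Ee^{Z_t}\preceq I+K$.*

**Lemma A.3.** *Condition (3) implies (a)–(c).*

By Lemma A.3, it suffices to condition on a Stage I outcome satisfying (a)–(c) and show that Stage II fails with probability at most $\delta/2$. The $Z_t$ are then i.i.d.

Let $S_n=\sum_{t\le n}(Z_t-K)$. Lemmas A.1 and A.2, with $A=S_{n-1}-K$, give

$$\mathbb E\big[\operatorname{tr}e^{S_n}\mid S_{n-1}\big]\le\operatorname{tr}\big(e^A\,\mathbb Ee^{Z_n}\big)\le\operatorname{tr}\big(e^A(I+K)\big)\le\operatorname{tr}e^{S_{n-1}}.$$

Hence $\mathbb E\operatorname{tr}e^{S_N}\le d_1+d_2$. By Markov's inequality, $\lambda_{\max}(S_N)\le\ell$ with probability at least $1-\delta/4$. We work on this event.

Conjugation by $\operatorname{diag}(I,-I)$ changes the sign of a dilation. Since $\psi$ is odd, it also changes the sign of $Z_t$, so $Z_t=\mathcal H((Z_t)_{\rm ht})$. Therefore $S_N=N\nu\,\mathcal H(\overline\Theta-\Theta_\star)-\frac\ell4I$, and

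$$\|\overline\Theta-\Theta_\star\|\le\frac{5\ell}{4N\nu}=\frac{25}{8}\,gG\nu\le\frac\sigma2.$$

By (2), $\|\Theta_1-\Theta_\star\|\le\sigma$. Thus $\Theta_1$ has norm at most $\sigma$ on $\ker\Theta_\star$, which has codimension at most $r$. So at most $r$ singular values of $\Theta_1$ exceed $\sigma$, and $\operatorname{rank}(\widehat\Theta)\le r$. Thresholding moves $\Theta_1$ by at most $\sigma$, so $\|\widehat\Theta-\Theta_\star\|\le2\sigma$.

Finally, (a) gives $H/1.1\preceq H(\pi;\Theta_\star)\preceq1.1H$. Inverting and applying $\Gamma$, we see that (a) alone implies

$$G/1.1\le\mathrm{GL}(\pi;\Theta_\star)\le1.1\,G.\tag{4}$$

Since $\ell\le3\log\frac{d_1+d_2}\delta$, we conclude that $2\sigma\le8\sqrt{3.3}\,\mathcal E\le15\,\mathcal E$. ∎

### A.1 Proof of Lemma A.1 – Two Tangent Lines

Let $B(s)$ be a smooth curve of symmetric matrices, and let $f(s)=\operatorname{tr}e^{B(s)}$. The derivative of the matrix exponential is $(e^B)'=\int_0^1e^{uB}B'e^{(1-u)B}\,du$, so $f'=\operatorname{tr}(B'e^B)$. Differentiate again and evaluate in an orthonormal eigenbasis of $B(s)$, with eigenvalues $b_i$:

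$$f''=\operatorname{tr}(B''e^B)+\sum_{i,j}(B'_{ij})^2\int_0^1e^{ub_i+(1-u)b_j}\,du.$$

By convexity of the scalar exponential, each integral lies between $0$ and $(e^{b_i}+e^{b_j})/2$. Hence

$$\operatorname{tr}(B''e^B)\le f''\le\operatorname{tr}\big((B''+(B')^2)e^B\big).\tag{5}$$

For $B(s)=A+sW$ we have $B''=0$, so $f$ is convex by (5). The bound $f(0)+f'(0)\le f(1)$ is the second claim.

Now take $W=e^Z-I$ and $B(s)=A+\log(I+sW)$ for $s\in[0,1]$. The matrices $I+sW$ are positive definite and diagonal in a common basis. Thus $B'=W(I+sW)^{-1}$ and $B''=-(B')^2$, so $f$ is concave by (5). The bound $f(1)\le f(0)+f'(0)$ is the first claim. ∎

### A.2 Proof of Lemma A.2 – Controlling Bias and Variance Together

Drop the index $t$ and put

$$w=\dot\mu(\langle X,\Theta_0\rangle),\qquad h=\langle X,\Theta_\star-\Theta_0\rangle,\qquad \xi=y-\mu(\langle X,\Theta_0\rangle),$$

$$Q=\mathcal H\big(\operatorname{vec}^{-1}(H^{-1}\operatorname{vec}(X))\big).$$

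Then $Z=\psi(\nu\xi Q)$, $|h|\le\eta$ and $0<w\le L$. The definition of $H$ and identity (1) give

$$\mathbb E[whQ]=\mathcal H(\Theta_\star-\Theta_0),\qquad \|\mathbb E[wQ^2]\|=\Gamma(H^{-1}HH^{-1})=G.\tag{6}$$

The second equality is a weighted form of the variance computation of Jang et al. (2024).

Write $\mathbb E[\xi\mid X]=wh+\rho$. By (a), we have $\dot\mu\le1.1w$ and $|\ddot\mu|\le1.1R_sw$ between $\langle X,\Theta_0\rangle$ and $\langle X,\Theta_\star\rangle$. Taylor's theorem then gives $|\mathbb E[\xi\mid X]|\le1.1w\eta$ and $|\rho|\le0.55R_sw\eta^2$. Using (b) and (c), respectively,

$$\mathbb E[\xi^2\mid X]\le1.1gw+(1.1w\eta)^2\le1.15\,gw,\qquad \frac{10\rho^2}{gw}\le\frac{\ell}{100N}.$$

Completing a square moves the remainder $\rho$ into the quadratic term:

$$\nu\rho Q\preceq\frac{gw}{40}\,\nu^2Q^2+\frac{10\rho^2}{gw}\,I.$$

Catoni's bound $e^{\psi(x)}\le1+x+x^2/2$ is an equality for $x\ge0$. For $x<0$ it follows from $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4$. Applying it to the eigenvalues of $\nu\xi Q$,

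$$\begin{aligned}\mathbb E[e^Z\mid X]&\preceq I+\nu(wh+\rho)Q+0.575\,\nu^2gwQ^2\\&\preceq I+\nu whQ+0.6\,\nu^2gwQ^2+\frac{\ell}{100N}I.\end{aligned}$$

Average over $X$ using (6). Since $0.6\,\nu^2gG=0.24\,\ell/N$, the result is at most $I+K$. ∎

### A.3 Proof of Lemma A.3 – The Requirements on Stage I

**(a)** We control $\ddot\mu$ through the tails of the GLM, in the spirit of Liu et al. (2024). Fix $z\in\mathbb R$, and let $\zeta=y-\mu(z)$ be the centered response at $z$. Since $\dot\mu\le L$, the cumulant generating function gives $\mathbb Ee^{s\zeta}\le e^{gLs^2/2}$. Thus $\mathbb P(|\zeta|>u)\le2e^{-u^2/(2gL)}$, and integration gives $\mathbb E\zeta^4\le16g^2L^2$. By Cauchy–Schwarz,

$$g^2|\ddot\mu(z)|=|\mathbb E\zeta^3|\le4gL\sqrt{g\dot\mu(z)}.$$

So $\sqrt{\dot\mu}$ is $(2L/\sqrt g)$-Lipschitz. The interval in (a) has length at most $\eta$. By (3), $\sqrt{\dot\mu}$ varies on it by at most $\sqrt{\kappa_\star}/25$, and it is at least $\sqrt{\kappa_\star}$ at one endpoint. Any two values of $\dot\mu$ there have ratio at most $(25/24)^2<1.1$.

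**(b)** This follows from (3) and $\kappa_\star\le L$.

**(c)** Let $\lambda=\lambda_{\min}(H)$. Since $\lambda^2H^{-1}\preceq H$, identity (1) gives

$$\lambda^2G\le\Gamma(H)=\big\|\mathbb E[\dot\mu(\langle X,\Theta_0\rangle)\mathcal H(X)^2]\big\|\le L.$$

Jang et al. (2024) have a similar bound for the linear model. By (4), $\mathcal E^2\le1.1\,gG\ell/N$. Hence (3) yields

$$LR_s^2\eta^4\le\frac{\lambda^2\mathcal E^2}{625L}\le\frac{1.1\,g\ell}{625N}\le\frac{g\ell}{400N}.\qquad∎$$

## B DEFERRED DETAILS REGARDING THE PROJECTION

This appendix is not used in the proof. It concerns the reading of $\operatorname{Proj}_\Omega$ as the Frobenius projection $P$.

**When (2) Holds.** Suppose $\Omega$ is closed under best rank-$k$ approximation for some $k\le4$, as it is if Assumption 1 is imposed at every rank. Let $A=P(M)$, and let $A_k\in\Omega$ be its best rank-$k$ approximation. Then

$$\|A_k\|_F^2=\langle A,A_k\rangle=\langle M,A_k\rangle\le\sqrt k\,\|M\|\,\|A_k\|_F.$$

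So $\|P(M)\|\le\|A_k\|_F\le2\|M\|$. Applying this to $M-\Theta_\star$ gives (2).

**Why a Convention Is Needed.** If Assumption 1 is imposed at a single large $r$, the error bound can be false for $P$. Take $d_1=d_2=d=r^2$, the Gaussian model with $\mu(z)=z$ and $g=1$, and $\Theta_0=\Theta_\star=0$. Define the rank-$r$ matrices

$$J=r^{-1/2}\operatorname{diag}(I_r,0),\qquad B=\operatorname{diag}(\sqrt r,I_{r-1},0),$$

and let $\Omega=\operatorname{span}(B)$. Extend $J$ to a Frobenius-orthonormal basis, replace $J$ by $J/\sqrt{rd}$, and let $\pi$ be uniform on the resulting arms. Assumptions 1–3 and (3) hold, and

$$H^{-1}=d^2\big(I+(rd-1)\operatorname{vec}(J)\operatorname{vec}(J)^\top\big),\qquad G\le2d^3.$$

Since $|\psi(x)-x|\le|x|^3/6$, the matrix $\overline\Theta$ differs from the sample mean of the $\widetilde\Theta_t$ by $O(1/N)$ in expected norm. Hence $\sqrt N\operatorname{vec}(\overline\Theta)$ converges in law to $\mathcal N(0,H^{-1})$.

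Now $\|P(\overline\Theta)\|=|\langle\overline\Theta,B\rangle|\sqrt r/(2r-1)$ and $\langle J,B\rangle\ge\sqrt r$. Therefore $\sqrt N\|P(\overline\Theta)\|$ converges in law to the absolute value of a centered Gaussian with variance at least $rd^3/4\ge rG/8$.

For fixed $\delta$, both $\sigma$ and $\mathcal E$ are of order $\sqrt{G\log r/N}$. Letting first $N$ and then $r$ tend to infinity, the top singular value survives thresholding with probability tending to one, and $\|\widehat\Theta-\Theta_\star\|/\mathcal E\to\infty$ in probability.
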